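# On Directing Full Steiner Trees: Equivalent Relaxations, Exponentially Different Branch-and-Cut Proofs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polzin and Vahdati Daneshmand proved that directing the full Steiner trees (FSTs) does not strengthen Warme's relaxation of FST concatenation. We show that this equivalence ends as soon as one branches or lifts. We construct sets of $N$ points in the rectilinear plane on which the directed formulation is solved by $O(N)$ branchings on single variables, for every root. For the undirected formulation, every branch-and-cut proof has size $2^{\Omega(N)}$, even with arbitrary split disjunctions and split cuts. This holds whenever all FSTs occurring in optimal trees are generated.

In networks whose FSTs have at most three terminals, one Sherali–Adams round on the directed formulation can beat $o(N)$ rounds on the undirected one by a factor $10/9-o(1)$. This is best possible there: the relaxation over all FSTs with at most three terminals has integrality gap exactly $10/9$. Finally, with all FSTs generated, $o(N)$ rounds do not reduce the worst-case integrality gap of either formulation over all networks and roots.

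**Keywords:** Steiner problem; Hypergraphic relaxation; Branch-and-cut; Lift-and-project; Lower bound

## 1 Introduction

A Steiner minimal tree (SMT) is a cheapest tree connecting given terminals in a network or a metric space. Cutting it at its inner terminals leaves full Steiner trees (FSTs). Exact algorithms for geometric instances generate candidate FSTs and then concatenate some of them. Warme [21] modelled concatenation as a minimum spanning tree problem in a hypergraph and solved it by branch-and-cut. Polzin and Vahdati Daneshmand [18] studied a formulation with directed FSTs and proved, contrary to an earlier conjecture, that its relaxation has the same value as Warme's. This relaxation later became the basis of the $(\ln 4+\varepsilon)$-approximation of Byrka, Grandoni, Rothvoß and Sanità [2].

The equivalence concerns the first linear program only. We ask whether it extends to the branching, cutting and lifting that follow, and find that it does not. First, we give rectilinear point sets on which the directed formulation has a linear-size branching tree, while the undirected one needs exponentially many branchings and split cuts. Then we give networks on which one round of lifting separates the formulations by a constant factor. We show that this factor is optimal for FSTs with at most three terminals. Finally, we prove lower bounds for the directed formulation itself.

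Exponential lower bounds for general branching are known for the cross-polytope (Dadush and Tiwari [6]) and the travelling salesman problem (Dey, Dubey and Molinaro [7]), following Chvátal, Cook and Hartmann [4]. Our counting argument is the hiding-set argument of Kaibel and Weltge [12], which Gläser and Pfetsch [9] applied to branching. It is also known that cuts can be stronger in an extended formulation [1], and that lift-and-project can outperform branching [5]. The new point here is that one geometric instance separates the two formulations shown equivalent in [18].

For FSTs with at most three terminals, the relaxation is essentially a fractional matroid matching problem [3], whose half-integrality is known [8, 20]. The best earlier gap bound we know comes from Goemans, Olver, Rothvoß and Zenklusen [10]. They prove $73/60$ for quasi-bipartite graphs, and their potential function gives $7/6$ on stars with three legs. Sherali–Adams lower bounds for maximum matroid matching are due to Lee, Sviridenko and Vondrák [17].

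### 1.1 Definitions

Let $R$ be a set of $N$ terminals in a network with positive edge costs. An **FST** is a tree whose leaves are exactly the terminals it contains. The set $F$ of generated FSTs holds at most one FST for each terminal set, and we identify the two. By "all FSTs" we mean a cheapest one for each terminal set that has one. For integer points in the rectilinear plane, the network is the unit grid in their bounding box, which contains an SMT [11].

Writing $c_T$ for the cost of $T$ and $a^+=\max(a,0)$, Warme's formulation is

$$
\begin{aligned}
\boxed{P_{FST}}\qquad \sum_{T\in F}c_TX_T&\to\min,\\
\sum_{T\in F}(|T|-1)X_T&=N-1, &&(1.1)\\
\sum_{T\in F}(|T\cap S|-1)^+X_T&\le |S|-1\quad(\emptyset\ne S\subset R), &&(1.2)
\end{aligned}
$$

with binary variables. Its solutions are the connected spanning subhypergraphs that satisfy (1.1).

A **directed FST** $(T,z)$ has a **tail** $z\in T$, and its other terminals are **heads**. It **enters** $S$ if its tail is outside $S$ and some head is inside. Let $\Delta^-(S)$ be the set of directed FSTs entering $S$. For a root $z_1\in R$, the directed formulation is

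$$
\begin{aligned}
\boxed{P_{FSC}}\qquad \sum_{(T,z)}c_Tx_{T,z}&\to\min,\\
\sum_{(T,z)}(|T|-1)x_{T,z}&=N-1, &&(2.1)\\
x(\Delta^-(S))&\ge1\quad(\emptyset\ne S\subseteq R\setminus\{z_1\}), &&(2.2)
\end{aligned}
$$

again with binary variables. We write $LP$ for the linear relaxation of a program $P$, and $v(\cdot)$ for optimal values. The **projection** of $x$ is given by $X_T=\sum_z x_{T,z}$.

**Lemma 1** ([18], Lemmas 2 and 3 and their proofs) A vector $x\ge0$ is feasible for $LP_{FSC}$ if and only if its projection is feasible for $LP_{FST}$ and $x(\Delta^-(z))=1$ for all terminals $z\ne z_1$. Moreover, $v(LP_{FSC})=v(LP_{FST})$.

We will often assemble feasible points from pieces.

**Lemma 2** Partition $R$ into classes. Let $X\ge0$ be supported on hyperedges that either lie within a class or meet each class at most once. Suppose that the first kind give a feasible point of $LP_{FST}$ on every class. Suppose also that the second kind give a feasible point after the classes are contracted, adding the values of coinciding hyperedges. Then $X$ is feasible for $LP_{FST}$.

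**Proof:** If $S$ meets $q$ classes, the two kinds contribute at most $|S|-q$ and $q-1$ to (1.2). For $S=R$ both bounds are attained. □

A **split** is a disjunction "$\alpha x\le\beta$ or $\alpha x\ge\beta+1$" with $\alpha,\beta$ integral. A **split cut** for a polyhedron is an inequality valid for both of its pieces under some split. Examples are Chvátal–Gomory, mixed-integer rounding and lift-and-project cuts.

A **branch-and-cut proof** for a program $P$ with integer costs is a tree of polyhedra with $LP$ at its root. Each step branches on a split or adds a split cut. No leaf may contain a point of cost at most $v(P)-1$. The **size** is the number of leaves plus the number of cuts.

A **literal** is a variable $x_i$ or its complement $1-x_i$. Write the constraints of $LP$, including the bounds, as $g\ge0$, with each equation written as two inequalities. Consider linear functionals $E$ on polynomials modulo $x_i^2=x_i$, with $E[1]=1$.

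- The **Sherali–Adams** bound $SA_r(P)$ is the least $E[cx]$ such that $E[\varphi g]\ge0$ for all constraints $g$ and all products $\varphi$ of at most $r$ literals [19].
- The **Lasserre** bound $Las_r(P)$ instead requires $E[f^2]\ge0$ and $E[f^2g]\ge0$ for all $f$ of degree at most $r$ [15].

By Farkas' lemma, these conditions extend to all linear inequalities valid for $LP$. If $E$ is feasible for $SA_1$ and $E[\varphi]>0$ for a literal $\varphi$, then the **conditioned point** $E[\varphi x]/E[\varphi]$ is feasible for $LP$ and has $\varphi=1$.

## 2 Branch-and-Cut: An Exponential Separation in the Rectilinear Plane

We begin with the counting argument, in a form that includes cuts.

**Lemma 3** Let $\mathcal Y$ be a set of integer vectors. Suppose that the midpoint of any two distinct members is feasible for $LP$ and costs at most $v(P)-1$. Then every branch-and-cut proof for $P$ has size at least $|\mathcal Y|/2$.

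**Proof:** We pass the members down the tree so that all midpoints of distinct members at a node lie in its polyhedron. At a branching, each member goes to its own side of the split.

At a cut, two members on the same side of the underlying split cannot both violate the cut, since their midpoint satisfies it. So there are at most two violators, and we discard them. Each leaf receives at most one member. □

Next we define a hypergraph. Fix $n\ge3$. Take vertices $\rho,s,v_1,\dots,v_{n-1}$ and $p_i,q_i,u_i$ for $1\le i\le n$, and put $v_0=v_n=\rho$. The hyperedges are

$$
A_i=\{s,p_i,q_i,u_i\},\quad B_i=\{v_{i-1},p_i,q_i\},\quad C_i=\{q_i,u_i,v_i\},\quad D_i=\{v_{i-1},v_i\}.
$$

The hypergraph $H_n$ consists of two such copies sharing only $\rho$, the second marked by primes, and one more hyperedge $J=\{\rho,s,s'\}$. It has $8n+1$ vertices.

For $\sigma\in\{0,1\}^n$, let the binary vector $Y^\sigma$ select, in both copies, $A_i$ and $D_i$ if $\sigma_i=0$, and $B_i$ and $C_i$ if $\sigma_i=1$. Each $Y^\sigma$ satisfies (1.1), but contains a cycle through $v_0,\dots,v_n$.

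**Lemma 4** If $\sigma$ and $\tau$ differ in at least two positions, then $(Y^\sigma+Y^\tau)/2$ is feasible for $LP_{FST}$ on $H_n$.

**Proof:** It suffices to treat one copy: then apply Lemma 2 with the first copy as one class and singletons elsewhere. We use Lemma 1 with root $s$. Give $A_i$ the tail $s$, give $B_i$ and $D_i$ the tail $v_{i-1}$, and give $C_i$ the tail $q_i$. Each index contributes 4 to (2.1), as required for $4n+1$ vertices.

Let $S\ne\emptyset$ with $s\notin S$. There are three cases.

**(I) $S$ contains some but not all $v_i$.** In both $Y^\sigma$ and $Y^\tau$, the directed cycle through the $v_i$ enters $S$.

**(II) $S$ contains no $v_i$.** In both vectors every vertex is reachable from $s$ or from some $v_i$, so $S$ is entered.

**(III) $S$ contains every $v_i$.** If $\sigma_i\ne\tau_i$, then $A_i$ and $C_i$ both have value $1/2$. The former enters $S$ if $q_i\in S$, and the latter does otherwise. Two such indices give (2.2). □

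To obtain a point set, we draw $H_n$ in the grid. Each hyperedge becomes a point, called its **site**:

$$
A_i=(4i-2,3),\quad B_i=(4i-3,2),\quad C_i=(4i-1,2),\quad D_i=(4i-2,1),\quad J=(4n+1,0).
$$

Each vertex becomes a tree that has the sites of its hyperedges as leaves (Figure 1):

- $p_i$ joins $B_i$ to $A_i$ through $(4i-3,3)$, and $u_i$ joins $C_i$ to $A_i$ through $(4i-1,3)$.
- $q_i$ is the segment $B_iC_i$, with its midpoint joined to $A_i$.
- $v_i$, for $0<i<n$, consists of the segments $C_iB_{i+1}$ and $D_iD_{i+1}$, joined vertically at abscissa $4i$.
- $s$ runs from $(2,4)$ to $(4n+1,4)$ and down to $J$, with a vertical segment to each $A_i$.
- The primed copy is the mirror image in the horizontal axis.
- $\rho$ consists of the axis from $(0,0)$ to $J$, the segments $\{0,4n\}\times[-2,2]$, and horizontal segments joining the left one to $B_1,D_1,B_1',D_1'$ and the right one to $C_n,D_n,C_n',D_n'$.

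```
 4   --------------+--------------   s
                   |
 3          +------A------+
         p_i|      |q_i   |u_i
 2   --+----B------+------C----+--
       |v_(i-1)             v_i|
 1   --+-----------D-----------+--

 0   -----------------------------   rho
```

Figure 1: One period of the upper half of the drawing

Different trees meet only at sites. Magnify the drawing by 40. At each site, cut a short **leg** off every incident tree. The leg lengths are $3,3,3,3$ at $A_i$; $3,3,2$ at $B_i$ and $C_i$, in any order; $2,2$ at $D_i$; and $3,3,3$ at $J$. The primed copy is treated alike.

Let $R_n$ be the set of integer points on the shortened trees. It has $N=\Theta(n)$ points and lies in a strip of height 320. The points of one tree form a **cluster**, and the unit edges of that tree are **cluster edges**. The legs at a site form an FST, its **star**. A star with $d$ legs costs $4(d-1)$, except that the star of $J$ costs one more.

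For an FST $T$ meeting $\kappa(T)$ clusters, define its **surplus**

$$
e_T=c_T-(|T|-1)-3(\kappa(T)-1).
$$

**Lemma 5** Every FST for $R_n$ has $e_T\ge0$. If $\kappa(T)\ge2$, then $e_T\ge1$ unless $T$ has the terminals of a star other than $J$. Those stars have surplus 0, and $J$ has surplus 1.

**Proof:** The last sentence follows from the leg lengths. Write $\kappa=\kappa(T)$. If $T$ contains $k$ nonterminal grid points, then $c_T=|T|+k-1$, so $e_T=k-3(\kappa-1)$. This settles $\kappa=1$.

Otherwise choose one terminal of $T$ in each cluster it meets, and let $T_0$ be the minimal subtree joining them. It has at most $k$ nonterminal points, so

$$
e_T\ge c_{T_0}-4(\kappa-1).
$$

Put chosen terminals into one group if they are at distance less than 20 from the same site. The remaining ones form singleton groups. Members of a common group lie on different half-axes of their site. So a group has at most four members, at mutual distances at least 4.

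Members of different groups are at distance at least 20. Indeed, disjoint edges of the magnified grid are at least 40 apart. Edges of two different trees can meet only at a site, and the distance between points on such edges is the sum of their distances to that site.

Suppose that there are $\ell\ge2$ groups. Walking around $T_0$ and using $\kappa\le4\ell$ gives

$$
2c_{T_0}\ge20\ell+4(\kappa-\ell)\ge8\kappa,
$$

so $e_T\ge4$.

Now suppose that there is one group, at a site with $d$ legs. Then $c_{T_0}$ is at least the width plus the height of the bounding box of the chosen terminals. This equals the sum of their distances to the site. Since every leg has length at most 3,

$$
c_{T_0}\ge4(d-1)-3(d-\kappa)=4(\kappa-1)+(d-\kappa).
$$

Thus $e_T\ge0$. Equality requires that the site is not $J$, that $\kappa=d$, and that the chosen terminals are the ends of the legs. This must hold for every choice of terminals, so $T$ has no others. □

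**Theorem 1** Let $F$ be any set of FSTs for $R_n$ that contains the cluster edges and the stars, each of which occurs in an SMT. Put $L=N-1+24n$.

(a) Both relaxations have value $L$, and both integer programs have value $L+1$.

(b) For every root, $P_{FSC}$ has a proof with $3n+1$ leaves that branches only on single variables and uses no cuts.

(c) Every branch-and-cut proof for $P_{FST}$ has size at least $2^{n-2}$.

**Proof:** A directed FST enters exactly $\kappa(T)-1$ clusters. Let $\delta_K=0$ for the cluster $K$ containing the root, and $\delta_K=1$ for the other $8n$ clusters. By (2.1), every feasible point $x$ of $LP_{FSC}$ satisfies

$$
cx-L=3\sum_K\bigl(x(\Delta^-(K))-\delta_K\bigr)+\sum_{(T,z)}e_Tx_{T,z}. \tag{3}
$$

All terms on the right are nonnegative.

By symmetry, assume that the root lies in the primed copy or in $\rho$. Let $\mathcal A$ consist of the $3n$ directed versions of the stars $A_i$ whose tail is not in the cluster $s$.

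**(I) If $x_a=0$ for all $a\in\mathcal A$, then $cx\ge L+1$.** By Lemma 5, all other directed FSTs entering the cluster $s$ have surplus at least 1. Their total value is at least 1.

**(II) If $x_a=1$ for some $a\in\mathcal A$, then $cx\ge L+1$.** Let $a$ be a version of $A_i$, and let $U$ be the union of the clusters $p_i,q_i,u_i$. The other versions of $A_i$ have value 0, by (1.2) for $S=A_i$. Let $\beta$ be the total value of the versions of $B_i$ and $C_i$ entering $U$. Let $\gamma$ be the total value of all other directed FSTs entering $U$. Then $\beta+\gamma\ge1$, and the last sum in (3) is at least $\gamma$.

The directed FST $a$ enters two of the three clusters, and so does each one counted in $\beta$. Hence these clusters are entered with total value at least $2+2\beta+\gamma$. By (3),

$$
cx-L\ge3(2\beta+\gamma-1)+\gamma\ge3\beta+\gamma\ge1.
$$

Now branch on the variables in $\mathcal A$ in turn, continuing only in the 0-branch. Every point in each of the $3n+1$ leaves costs at least $L+1$.

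Extend $Y^\sigma$ to $R_n$ by selecting the corresponding stars and all $N-8n-1$ cluster edges. Its cost is $N-8n-1+32n=L$. If $\sigma_i=0$, replacing $D_i$ and $D_i'$ by $J$ gives a connected hypergraph that satisfies (1.1) and costs $L+1$. So the integer optimum is $L+1$, which proves (b). These trees are SMTs, because the argument also applies when $F$ consists of all FSTs. Every cluster edge and every star occurs in one of them.

By Lemmas 2 and 4, the midpoint of $Y^\sigma$ and $Y^\tau$ is feasible for $LP_{FST}$ whenever $\sigma$ and $\tau$ differ in at least two positions. With (3), this gives (a). Part (c) is Lemma 3, applied to the $2^{n-1}$ vectors $Y^\sigma$ for which $\sigma$ has an even number of ones. □

For $|F|=O(N)$, complete enumeration has size $2^{O(N)}$, so the exponent in (c) has the right order. The same point sets also separate the formulations under lifting.

**Theorem 2** In the setting of Theorem 1, $SA_1(P_{FSC})>L$ for every root, so this bound rounds up to the optimum. In contrast, $SA_{n-2}(P_{FST})=L$, and $Las_r(P_{FST})=L$ for $0\le r\le(n-5)/4$.

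**Proof:** Suppose that a functional $E$ for $SA_1(P_{FSC})$ has value $L$. By (I), $E[x_a]>0$ for some $a\in\mathcal A$. Then $E[x]$ is a convex combination of the points conditioned on $x_a$ and on $1-x_a$, and the first has positive weight. By (II) and (3), its cost exceeds $L$, a contradiction.

For $P_{FST}$, let $E$ be the expectation over $Y^\sigma$ with $\sigma$ uniform. Its value is $L$. Each variable is constant or equals some $\sigma_i$ or $1-\sigma_i$. So a product of at most $n-2$ literals either vanishes or selects a subcube of dimension at least 2. The mean over such a subcube is the midpoint of two opposite corners, and hence feasible. This proves the Sherali–Adams claim.

The Lasserre claim is a calculation for the cross-polytope (see [14] for related bounds). A constraint $g$ is an affine function of $\sigma$, and we may assume that it is negative somewhere. After complementing coordinates,

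$$
g=-\gamma+\sum_i\beta_i\sigma_i,\qquad \gamma>0,\quad\beta_i\ge0.
$$

Feasibility of the midpoints gives $\beta_i+\beta_j\ge2\gamma$ for $i\ne j$. Hence $g\ge\gamma(\sum_{i\in I}\sigma_i-1)$ for some set $I$ of $k=n-1$ indices.

Let $f$ have degree at most $r$, and put $\chi_i=1-2\sigma_i$ and $\|f\|^2=E[f^2]$. Write $f=\chi_if_i+h_i$, where $f_i$ and $h_i$ do not depend on $\sigma_i$. Then $E[\chi_if^2]=2E[f_ih_i]\le2\|f_i\|\|f\|$. Parseval's identity gives $\sum_i\|f_i\|^2\le r\|f\|^2$. By the Cauchy–Schwarz inequality,

$$
E[gf^2]\ge\gamma\bigl(k/2-1-\sqrt{kr}\bigr)\|f\|^2.
$$

This is nonnegative for $r\le(k-4)/4$. □

## 3 Lift-and-Project: A Tight Separation for FSTs with Three Terminals

The bounds in Theorem 2 differ by at most one unit of length. In networks they can differ by a constant factor. We use the following criterion.

**Lemma 6** Let $P$ be a binary program with nonnegative costs, let $Y$ be a binary vector, and let $0<\lambda\le1$. Let $\mu_1,\dots,\mu_m$ be probability distributions on solutions of $P$, with means $Y^1,\dots,Y^m$. Suppose that

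(i) each variable differs from its value in $Y$ on the support of at most one $\mu_j$, and

(ii) each point $(1-\lambda)Y+\lambda Y^j$ is feasible for $LP$ and costs at most $C$.

Then $SA_r(P)\le Cm/(m-r)$ for all $r<m$.

**Proof:** Consider the measure $\lambda\sum_j\mu_j$ with an additional atom of weight $(m-r)(1-\lambda)$ at $Y$. Let $g\ge0$ be a constraint, and let $\varphi$ be a product of at most $r$ literals.

If $\varphi(Y)=0$, only solutions of $P$ contribute to the integral of $\varphi g$, so it is nonnegative. If $\varphi(Y)=1$, then by (i) we can choose $m-r$ indices $j$ such that $\varphi=1$ on the support of $\mu_j$. These distributions and the atom together contribute $\sum_j g((1-\lambda)Y+\lambda Y^j)\ge0$. The remaining distributions contribute nonnegatively.

The total mass is at least $m-r$, and the integral of the cost is at most $mC$. Normalizing gives the required functional. □

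**Theorem 3** For each $m\ge2$ there is a network with $N=6m+1$ terminals, in which every FST has at most three terminals, with the following property. If all FSTs are generated, then for every root and all $r<m$,

$$
SA_1(P_{FSC})\ge5,\qquad SA_r(P_{FST})\le\Bigl(\frac92+\frac6m\Bigr)\frac m{m-r}.
$$

For $r=o(N)$, the ratio is thus at least $10/9-o(1)$.

**Proof:** Take three cycles $Z_1,Z_2,Z_3$, each with $2m$ edges of cost $1/m^2$, that share exactly one vertex. All their vertices are terminals, and we call this set the hub. There are three more terminals $a_1,a_2,a_3$.

For $1\le j\le m$, let $h_{kj}$ be the vertex reached after $2j-1$ steps along $Z_k$ from the common vertex. Let $b_{kj}$ and $b'_{kj}$ be its two cycle edges. Join a new Steiner vertex by edges of cost 1 to $h_{kj}$ and to the two terminals $a_l$ with $l\ne k$. Call this star $T_{kj}$. The FSTs are the cycle edges, the stars, and the paths formed by two legs of a star.

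**I) The undirected bound.** Let $Y$ select all cycle edges. For $k=1,2,3$, form a spanning tree from $Y$ by adding $T_{kj}$ and $T_{k+1,j}$ (indices modulo 3) and deleting $b_{1j},b_{2j},b_{3j},b'_{kj}$. Let $\mu_j$ be uniform on these three trees. Condition (i) of Lemma 6 holds.

Put $\lambda=3/4$. The point in (ii) has value $1/2$ on each $T_{kj}$, value $1/4$ on each $b_{kj}$, and value $3/4$ on each $b'_{kj}$. On the hub, it is a convex combination of spanning trees.

Contracting the hub leaves four vertices and three triples of value $1/2$. These satisfy (1.1). The left side of (1.2) is at most 1 on pairs and at most 2 on triples. So the point is feasible by Lemma 2. Its cost is at most $9/2+6/m$, and Lemma 6 applies.

**II) The directed bound.** For a feasible point of the relaxation, let $t$ and $p$ be the total values of the stars and of the two-leg paths. Subtracting (1.2) for the hub from (1.1) gives $2t+p\ge3$.

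Suppose that some star or two-leg path has value 1. It misses some $a_l$. The FSTs containing $a_l$ have total value at least 1, by (1.1) and (1.2) for $R\setminus\{a_l\}$. Hence $t+p\ge2$, and the cost is at least $3t+2p\ge5$.

Now let $E$ be feasible for $SA_1(P_{FSC})$, and choose $z\in\{a_1,a_2,a_3\}$ different from the root. The equation $x(\Delta^-(z))=1$ is valid for $LP_{FSC}$. Multiplying it by each variable gives

$$
E[x]=\sum_{a\in\Delta^-(z)}E[x_a\,x].
$$

Terms with $E[x_a]=0$ vanish. So $E[x]$ is a convex combination of conditioned points, each of which gives value 1 to a star or a two-leg path. Each of them costs at least 5. □

The ratio in Theorem 3 cannot exceed the integrality gap. The next theorem therefore shows that it is optimal for such networks.

**Theorem 4** If $F$ consists of all FSTs with at most three terminals in a connected network, then

$$
v(P_{FST})\le\tfrac{10}{9}\,v(LP_{FST}),
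$$

and equality can occur.

**Proof:** Contracting the hub above gives the familiar four-terminal example, with integer optimum 5 and a fractional solution of cost $9/2$.

For the inequality, let $X$ be an optimal vertex of $LP_{FST}$. The function $S\mapsto(|T\cap S|-1)^+$ is supermodular, so uncrossing works as for spanning trees in graphs (see [10, Section 3] and [16, Chapter 4]). It gives two facts:

- Some optimal dual solution has laminar support.
- On the support of $X$, the constraints of any maximal laminar family of tight sets span all tight constraints (1.1) and (1.2).

Extend the support of such a dual solution to a maximal laminar family of tight sets. This family contains $R$ and the singletons. Let $\mathcal L$ consist of its members of size at least 2. The children of $S\in\mathcal L$ are the maximal members properly contained in $S$. Let their number be $b_S+1$, and put

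$$
a_{ST}=(\text{number of children of $S$ met by $T$}-1)^+.
$$

Summing $a_{S'T}$ over the members $S'\subseteq S$ of $\mathcal L$ gives $(|T\cap S|-1)^+$. So the tight constraints of the family are equivalent to

$$
\sum_Ta_{ST}X_T=b_S\qquad(S\in\mathcal L). \tag{4}
$$

Column $T$ has sum $|T|-1\le2$. The columns in the support of $X$ are linearly independent, because $X$ is a vertex.

Let $W$ be the dual multiplier of (1.1), let $y_S\ge0$ be those of (1.2), and put $w_S=W-\sum_{S'\supseteq S}y_{S'}$. Then $w_S\le w_{S'}$ for $S\subset S'$. Complementary slackness gives

$$
c_T=\sum_{S\in\mathcal L}a_{ST}w_S\qquad(X_T>0). \tag{5}
$$

*Structure of $X$.* Suppose that $X_T=1$ and $a_{ST}>0$. The union of the children of $S$ met by $T$ is tight. By maximality, this union is $S$. Thus $a_{ST}=b_S$, and no other FST of the support appears in row $S$.

Let $\Phi$ be the set of FSTs with fractional value, and let $\mathcal L'$ be the set of rows in which they appear. Independence gives $|\Phi|\le|\mathcal L'|$. By (4), each row in $\mathcal L'$ has sum at least $b_S+1\ge2$ over $\Phi$, while each column has sum at most 2. So equality holds throughout. In particular, $b_S=1$ on $\mathcal L'$, and every $T\in\Phi$ is a triple with entries 1 in two rows.

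Regard $\Phi$ as the edge set of a graph on $\mathcal L'$. This graph is 2-regular, and its incidence matrix has independent columns. It is therefore a disjoint union of odd cycles, and $X_T=1/2$ on $\Phi$. By (5), a cycle $Z$ contributes $w(Z)=\sum_{S\in Z}w_S$ to the cost of $X$.

*Rounding a cycle.* Choose an edge $T$ of $Z$ at a node of least weight. Each end of this edge contains at least two terminals of $T$, so the ends are nested, say $S\subset S'$. By monotonicity of the weights, $w_S\le w(Z)/3$.

Consider the three two-terminal FSTs on pairs from $T$. One has the unit vector of $S$ as its column in (4), and the other two have the unit vector of $S'$. Their costs sum to at most $2c_T=2w_S+2w_{S'}$, because each edge of the tree $T$ lies on two of its three terminal paths. So these costs exceed the weights of their rows by at most $w_S$ in total. One of the pairs therefore has excess at most $w_S/3\le w(Z)/9$.

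Select this pair and a perfect matching of the remaining nodes of $Z$. By (5), the selection costs at most $\frac{10}9w(Z)$.

Do this for every cycle, and keep the FSTs with $X_T=1$. The result satisfies (4), and hence (1.1). For every $S\in\mathcal L$, some selected FST meets all children of $S$. By induction over $\mathcal L$, the result is connected, so it is a spanning tree. □

## 4 Limits of the Directed Formulation

By Lemma 1, the root does not affect $v(LP_{FSC})$. It can, however, change the size of a smallest proof from linear to exponential.

**Example 1** In the construction of $R_n$, omit everything below the horizontal axis. Let $J$ join $\rho$ and $s$ with legs 3 and 2. Lemma 5 holds with the same proof. Generate at least the cluster edges and the stars, and put $L=N-1+12n$. For a root in the cluster $\rho$, the proof of Theorem 1 gives the optimum $L+1$ and a branching tree with $3n+1$ leaves.

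Now choose the root in the cluster $s$, and direct the stars of $Y^\sigma$ as in Lemma 4. Every other cluster is entered exactly once. Direct the edges of each cluster away from its entry point, or away from the root. Every terminal except the root then has in-degree 1. By Lemma 1, the midpoints used in Theorem 1(c) are feasible for $LP_{FSC}$. By Lemma 3, every branch-and-cut proof for $P_{FSC}$ with this root has size at least $2^{n-2}$.

The gain in Theorem 3 also does not carry over to the worst case.

**Theorem 5** Let $G$ be a network with integrality gap $\alpha=v(P_{FSC})/v(LP_{FSC})$. There are rooted networks $G_m$ with $N=\Theta(m)$ terminals on which

$$
\frac{v(P)}{SA_r(P)}\ge\alpha-o(1)\qquad\text{for } r=o(N),
$$

both for $P=P_{FSC}$ and for $P=P_{FST}$. Here all FSTs are generated, and the constants depend on $G$.

**Proof:** Let $x$ be a rational optimal solution of $LP_{FSC}$ on $G$, with common denominator $M\ge2$. Form a list containing each directed FST $(T,z)$ exactly $Mx_{T,z}$ times. Each terminal $z\ne z_1$ is a head of exactly $M$ members, and $z_1$ is a head of none. By (2.2), a search from $z_1$ along the members reaches every terminal. Number the members with head $z$ from 1 to $M$, starting with the one through which the search first reaches $z$.

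In $G_m$, for $m\ge2$, keep the root $z_1$. Replace each other terminal $z$ by a cycle of terminals $z^{j,k}$, for $1\le j\le m$ and $1\le k\le M$, in lexicographic order. Give the cycle edges cost $1/N^2$. For each $j$ and each member of the list, add a copy of its tree with new Steiner vertices, attached as follows:

- A head $z$ is attached at $z^{j,k}$, where $k$ is the number of the member at $z$.
- The tail $y$ is attached at $y^{j,1}$, or at the root if $y=z_1$.

Contracting the cycles and identifying copies maps every Steiner tree of $G_m$ to a connected subgraph of $G$ that contains its terminals. So the optimum of $G_m$ is at least that of $G$.

Let $Y$ select all cycle edges, directed in cyclic order. Obtain $Y^j$ by adding the $j$-th copies of all members and deleting the cycle arcs that enter $z^{j,1},\dots,z^{j,M}$, for every $z$. In both vectors, every terminal except the root has in-degree 1.

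In $Y^j$, the root reaches all $z^{j,1}$, by induction along the search. It then reaches all $z^{j,k}$, and from $z^{j,M}$ the rest of each cycle. So $Y^j$ is a solution of $P_{FSC}$. Different indices $j$ change disjoint sets of variables, also after projection.

Put $\lambda=1/M$, and consider the projection of $(1-\lambda)Y+\lambda Y^j$. On each cycle it is an average of $M$ spanning paths. After the cycles are contracted, it is the projection of $x$. By Lemmas 2 and 1, the point is feasible for $LP_{FSC}$. Its cost is at most $cx+1/N$.

Apply Lemma 6 with $\mu_j$ concentrated on $Y^j$, and likewise to the projections. For both formulations,

$$
SA_r(P)\le\Bigl(cx+\frac1N\Bigr)\frac m{m-r}.\qquad\square
$$

For instance, Skutella's example [13] has $\alpha=8/7$, so a gap of $8/7-o(1)$ survives $o(N)$ rounds.

## 5 Concluding Remarks

The equivalence in [18] does not extend to branch-and-cut, or even to one round of lift-and-project. In Theorem 1, the directed formulation succeeds by testing single orientations and discarding those that are too expensive. The undirected formulation cannot discard the corresponding FSTs in this way, since each belongs to an SMT. This suggests trying such tests in concatenation codes, although we have made no experiments.

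Our branch-and-cut lower bounds cover split disjunctions and split cuts. They do not cover arbitrary valid inequalities or reduction tests that discard FSTs of optimal trees. The networks in Theorems 3 and 5 are not geometric. We leave open whether Theorem 1 holds in the Euclidean plane, and whether FSTs with more terminals allow a factor above $10/9$ in Theorem 3.
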